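\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm,xcolor,mdframed,cite}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Provable Identification of Contractive Projections\\ on Real Orlicz Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
And\^o's theorem of 1966 states that every contractive projection on $L_p$, $1<p<\infty$, $p\neq2$, is a weighted conditional expectation. Its counterpart for real Orlicz spaces has remained open. The known results assume positivity or finite codimension, or treat sequence spaces whose Orlicz function has a second derivative that vanishes or blows up at the origin. This work settles the problem for strictly convex $C^1$ Orlicz functions under the usual two-sided doubling condition. The measure is any $\sigma$-finite one, and the Orlicz function may vary from point to point. We show that every contractive projection of {\it rank at least four} is a weighted conditional expectation, apart from an orthogonal projection on a region where the Orlicz function is quadratic. The threshold is sharp: an Orlicz function built from an elliptic integral admits exceptions of ranks two and three. The proof treats the duality map as a post-nonlinear mixture and differentiates the resulting {\it null-space equation} twice, an idea that Lyu and Fu used in unsupervised learning.
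\end{abstract}

\section{Introduction}
A linear projection is {\it contractive} if its norm is at most one. Such projections stand in for orthogonal projections in Banach spaces, and they arise in mean ergodic theorems, martingale theory and best approximation. For Lebesgue spaces they were identified by Douglas \cite{douglas} and And\^o \cite{ando}; also see \cite{tzafriri}. When $1<p<\infty$ and $p\ne2$, they are exactly the weighted conditional expectations.

Orlicz spaces replace $|t|^p$ by a general convex function $\varphi$. Here the picture is far less complete, since the $L_p$ proofs depend on homogeneity; see the survey \cite{survey}. For {\it complex} sequence spaces one has the theorem of Kalton and Wood \cite{kaltonwood}, but its real analogue is false \cite{bfl}. For real spaces, one line of work treats sequences. Randrianantoanina described the ranges of finite codimension that contain a basis vector \cite{r98}. Jamison, Kami\'nska and Lewicki treated finite codimension in Musielak--Orlicz sequence spaces under a condition on second derivatives \cite{jkl}. The result closest to ours is \cite{r04}. It covers all contractive projections on Orlicz sequence spaces when $\varphi$ is sufficiently smooth and, essentially, $\varphi''$ has no finite nonzero limit at $0$. This leaves out even $\varphi(t)=t^2+t^4$. Another line of work treats function spaces, where positive projections are described in \cite{dhp} and ranges of finite codimension are ruled out in \cite{r95}. To our knowledge, no general description is available for nonatomic Orlicz spaces. Does And\^o's theorem survive once these restrictions are dropped?

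We show that it does from rank four on, and that it fails in ranks two and three. The starting point is an idea of Lyu and Fu \cite{lyufu} for identifying post-nonlinear (PNL) mixtures. There are three contributions.

\medskip\noindent
{\bf Null-Space-Based Identification of Projections.}
We give a necessary and sufficient condition for a projection of rank at least four to be contractive (Theorem~\ref{thm:main}). It covers sequence and function spaces together, including variable-exponent spaces. We assume neither positivity nor finite codimension, and $\varphi$ need not be twice differentiable.

\medskip\noindent
{\bf Analysis Under the Sphere Constraint.}
The argument of \cite{lyufu} needs the latent variables to move freely, whereas contractivity gives an equation on the unit sphere only. We prove that the equation extends to the unit ball when the rank is at least four (Theorem~\ref{thm:ball}).

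\medskip\noindent
{\bf Counterexample Design.}
We construct an Orlicz function, analytic and not quadratic near $0$, for which the description fails in ranks two and three (Theorem~\ref{thm:sharp}).

\medskip\noindent
{\bf Notations.} Scalars are real, and $(\Omega,\Sigma,\mu)$ is a $\sigma$-finite measure space. We write $\ip{z}{f}=\int zf\,d\mu$. Sets and functions are taken modulo null sets, and convergence in measure is meant on sets of finite measure. $B_Y$ and $S_Y$ denote the closed unit ball and the unit sphere of $Y$. Bold letters denote finite vectors and matrices.

\section{Background}
\subsection{Orlicz Spaces and Conditional Expectations}
We describe the space through the derivative $g=\varphi'$.

\begin{Assumption}[Orlicz Function]\label{as:g}
Each $g_\omega$, $\omega\in\Omega$, is an odd increasing homeomorphism of $\R$, and $g_\omega(t)$ is measurable in $\omega$. There is a constant $\kappa$ such that
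\[ g_\omega(2t)\le\kappa g_\omega(t),\qquad 2g_\omega(t)\le g_\omega(\kappa t),\qquad \forall t\ge0,\ \omega\in\Omega .\]
\end{Assumption}
This is the analogue of $1<p<\infty$, and the inverses $g_\omega^{-1}$ satisfy it too. Put $\varphi_\omega(t)=\int_0^tg_\omega$ and $\rho(f)=\int\varphi_\omega(f(\omega))\,d\mu$. The Musielak--Orlicz space $X=\{f:\rho(f)<\infty\}$ carries the Luxemburg norm $\|f\|=\inf\{r>0:\rho(f/r)\le1\}$. It is an Orlicz space when $g_\omega$ does not depend on $\omega$. We write $g(f)$ for the function $\omega\mapsto g_\omega(f(\omega))$.

We use the following standard facts \cite{musielak}. The space $X$ is reflexive, and $X^*$ is the space generated by $g^{-1}$, with an equivalent norm. Both contain strictly positive functions, and in both, dominated a.e.\ convergence implies norm convergence. By reflexivity and Mazur's lemma, a bounded sequence that converges in measure converges weakly to the same limit. Moreover, $\|f\|=1$ exactly when $\rho(f)=1$. The functional $\rho$ is strictly convex and is $C^1$ on finite-dimensional subspaces, with derivative $g(f)\in X^*$. Hence the only functionals that attain their norm at $y\in S_X$ are the multiples of $g(y)$. Since $\varphi_\omega(t)\le tg_\omega(t)\le\varphi_\omega(2t)\le2\kappa\varphi_\omega(t)$, we have
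\begin{equation}\label{eq:norm}
1\le\|g(y)\|_{X^*}=\ip{g(y)}{y}\le2\kappa,\qquad\forall y\in S_X .
\end{equation}

\begin{Def}[Weighted Conditional Expectation]\label{def:wce}
Let $w\in X$ have support $\Omega_1$, let $\Sigma_1\subseteq\Sigma$ be a $\sigma$-algebra on $\Omega_1$, and let $\nu$ be the finite measure $w\,g(w)\,d\mu$. The associated weighted conditional expectation maps $f\in X$ to $w\,\E_\nu[f/w\mid\Sigma_1]$ on $\Omega_1$ and to $0$ elsewhere.
\end{Def}
Note that $f/w\in L_1(\nu)$ because $g(w)\in X^*$.

\subsection{Post-Nonlinear Mixtures and Null Spaces}
In a PNL mixture, an unknown scalar function acts on each entry of $\bm{As}$. Lyu and Fu \cite{lyufu} reduce the identification of these functions to the equation
\begin{equation}\label{eq:pnl}
\bm Q^\top\bm h(\bm{As})=\bm 0,
\end{equation}
where $\bm h$ acts entrywise. They differentiate twice along the locally free components of $\bm s$. A rank condition on the entrywise products of the columns of $\bm A$ then forces $\bm h''=\bm0$.

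The map $f\mapsto g(f)$ also acts entrywise, with one channel for each $\omega$. As the next section shows, contractivity is an equation of the form \eqref{eq:pnl}, in which the range and the kernel of the projection play the roles of $\bm A$ and $\bm Q$.

\section{Proposed Approach}
Assumption~\ref{as:g} is in force throughout. Let $P$ be a bounded projection on $X$ with range $Y$ and kernel $N$, and let $Z=N^\perp\subseteq X^*$ be the range of $P^*$. Our criterion is the following:
\begin{mdframed}[backgroundcolor=gray!10,hidealllines=true]
\begin{equation}\label{eq:sphere}
\ip{g(y)}{q}=0\quad\forall q\in N,\qquad\text{that is,}\qquad g(y)\in Z,\qquad\forall y\in S_Y .
\end{equation}
\end{mdframed}
It is the classical duality-map criterion (see \cite{calvert,survey}), whose short proof we recall.

\begin{Lemma}\label{lem:null}
$P$ is contractive if and only if \eqref{eq:sphere} holds. In that case every nonzero $z\in Z$ is a positive multiple of $g(y)$ for some $y\in S_Y$.
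\end{Lemma}
{\bf Proof}: Let $P$ be contractive and $y\in S_Y$. Then $P^*g(y)$ has the same value at $y$ as $g(y)$ and no larger norm, so the two are equal. Conversely, if \eqref{eq:sphere} holds and $Pf=y\in S_Y$, then $\rho(f)\ge\rho(y)+\ip{g(y)}{f-y}=1$, so $\|f\|\ge1$. Finally, a nonzero $z\in Z$ satisfies $\ip{z}{f}=\|z\|$ for some $f\in S_X$. It takes the same value at $Pf$, which therefore lies in $S_Y$. \hfill$\blacksquare$

\subsection{Provable Identification of the Projection}
Our main result is as follows.

\begin{Theorem}[Identification of Contractive Projections]\label{thm:main}
Let $P$ be a bounded projection on $X$ with $4\le\dim Y\le\infty$. Then $P$ is contractive if and only if there are disjoint sets $\Omega_1,\Omega_2\in\Sigma$, possibly empty, such that $P=P_1+P_2$ with $P_i=1_{\Omega_i}P1_{\Omega_i}$ and the following hold:
\begin{itemize}
\item[a)] $P_1$ is a weighted conditional expectation as in Definition~\ref{def:wce}, and $g(y)/g(w)$ is $\Sigma_1$-measurable on $\Omega_1$ for every $y\in B_Y$.
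\item[b)] There is a function $c>0$ on $\Omega_2$ such that, for all $y\in B_Y$ and $f\in X$,
\[ g(y)=cy\ \text{ on }\Omega_2,\qquad \int_{\Omega_2}c\,y\,(f-Pf)\,d\mu=0 .\]
\end{itemize}
In particular, if no $\varphi_\omega$ is quadratic near $0$, then every contractive projection of rank at least four is a weighted conditional expectation.
\end{Theorem}

Part b) says that $B_Y$ sees only a quadratic piece of $\varphi$ on $\Omega_2$, and that $P_2$ is orthogonal for the weight $c$. The case $X=L_2$ shows that such a part must be allowed. The two parts reflect the two ways of solving the twice-differentiated equation \eqref{eq:pnl}: either the second derivative vanishes, or the mixing system splits into blocks of rank one.

The rank enters only through the following extension of \eqref{eq:sphere}, which is proved independently in Sec.~\ref{sec:ball}:
\begin{equation}\label{eq:ball}
g(y)\in Z,\qquad\forall y\in B_Y .
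\end{equation}

\noindent{\bf Proof}: Suppose that a) and b) hold, and let $y\in S_Y$ and $f\in X$. The integral of $g(y)(f-Pf)$ over $\Omega_2$ vanishes by b). Over $\Omega_1$ it equals
\[\int\frac{g(y)}{g(w)}\Big(\frac fw-\E_\nu\Big[\frac fw\,\Big|\,\Sigma_1\Big]\Big)d\nu=0 .\]
Since $y=0$ elsewhere, Lemma~\ref{lem:null} shows that $P$ is contractive.

Now let $P$ be contractive, so that \eqref{eq:ball} holds by Theorem~\ref{thm:ball}.

\medskip\noindent{\it Step 1: Multipliers.}
Choose $y_n\in B_Y$ whose supports cover the essential union $\Omega_Y$ of all supports in $Y$. If the $t_n$ are independent and uniform on $[0,1]$, then by Fubini's theorem $w=\sum_{n\ge1}2^{-n}t_ny_n\in B_Y$ almost surely has support $\Omega_Y$. Fix such a $w$. By Lemma~\ref{lem:null}, the elements of $Z$ vanish off $\Omega_Y$, so $P$ annihilates the functions supported off $\Omega_Y$. We may therefore assume $\Omega=\Omega_Y$.

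Let $\Sigma_0=\{A\in\Sigma:1_AY\subseteq Y\}$. The bounded functions $m$ with $mY\subseteq Y$ form a unital algebra that is closed under bounded a.e.\ limits. This algebra contains every bounded Borel function of each of its elements. Hence $\Sigma_0$ is a $\sigma$-algebra and every such $m$ is $\Sigma_0$-measurable.

For $A\in\Sigma_0$ and $y\in S_Y$, \eqref{eq:ball} gives $1_Ag(y)=g(1_Ay)\in Z$. Thus $1_AZ\subseteq Z$ and $1_AN\subseteq N$, and so $P$ commutes with $1_A$.

\medskip\noindent{\it Step 2: A nonlinear operation on $Y$.}
Define
\[\Psi_\omega(x_1,x_2)=g_\omega^{-1}\Big(\frac{g_\omega(x_1)+g_\omega(x_2)}2\Big),\qquad
U=\big\{(y_1,y_2)\in Y^2:\ \|\max(|y_1|,|y_2|)\|<1\big\}.\]
The set $U$ is open, and $|\Psi_\omega(\bm x)|\le\|\bm x\|_\infty$. Let $(y_1,y_2)\in U$ and $f=\Psi(y_1,y_2)$. Then $\|Pf\|\le\|f\|<1$, and both $g(f)$ and $g(Pf)$ lie in $Z$ by \eqref{eq:ball}. Hence $\ip{g(f)-g(Pf)}{f-Pf}=0$. Strict monotonicity gives $f=Pf\in Y$.

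As $\Psi$ need not be differentiable, we smooth it first, in the manner of de Leeuw and Katznelson \cite{dlk}. Let ${\cal M}$ be the open set of $2\times2$ matrices whose operator norm on $(\R^2,\|\cdot\|_\infty)$ is less than one. For $\chi\in C_c^\infty({\cal M})$, put
\[\Psi^\chi_\omega(\bm x)=\int\Psi_\omega(\bm{Mx})\chi(\bm M)\,d\bm M .\]
Each $\bm M\in{\cal M}$ maps $U$ into $U$. Pairing with $Y^\perp$ and using Fubini's theorem shows that $\Psi^\chi$ maps $U$ into $Y$. For invertible $\bm L$, we have
\[\Psi^\chi_\omega(\bm{Lx})=|\det\bm L|^{-2}\int\Psi_\omega(\bm{Mx})\chi(\bm{ML}^{-1})\,d\bm M .\]
Take $\bm L=\bm I+\bm{vx}^\top/\|\bm x\|_2^2$, so that $\bm{Lx}=\bm x+\bm v$. It follows that $\Psi_\omega^\chi$ is smooth away from $\bm0$, with $\|\nabla\Psi^\chi_\omega\|_2\le C_\chi$ uniformly in $\omega$.

\medskip\noindent{\it Step 3: Two derivatives.}
Let ${\cal D}$ be the set of $y\in Y$ with $\|y\|<1$ and $y\ne0$ a.e. It is dense in $B_Y$, since for any $y\in Y$ we have $y+\epsilon w\neq0$ a.e.\ for all but countably many $\epsilon$. Let $y\in{\cal D}$, $(y_1,y)\in U$ and $h\in Y$. The quotients
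\[\epsilon^{-1}\big(\Psi^\chi(y_1+\epsilon h,y)-\Psi^\chi(y_1,y)\big)\in Y\]
are dominated by $C_\chi|h|$, so $\partial_1\Psi^\chi(y_1,y)\,h\in Y$. By Step 1, $\partial_1\Psi^\chi(y_1,y)$ is $\Sigma_0$-measurable. Now put $y_1=y+\epsilon h$ and differentiate pointwise in $\epsilon$. This gives
\begin{equation}\label{eq:second}
m_{\chi,y}\,h\ \text{ is $\Sigma_0$-measurable for all }h\in Y,\qquad m_{\chi,y}:=\partial_1^2\Psi^\chi(y,y).
\end{equation}
Taking $h=w$ shows that $\{m_{\chi,y}\ne0\}\in\Sigma_0$. Let $\Omega_1$ be the essential union of these sets. It is the union of countably many of them, so $\Omega_1\in\Sigma_0$. Put $\Omega_2=\Omega\setminus\Omega_1$, and let $\Sigma_1$ be the trace of $\Sigma_0$ on $\Omega_1$. By Step 1, $P=P_1+P_2$.

\medskip\noindent{\it Step 4: The set $\Omega_1$.}
Where $m_{\chi,y}\neq0$ we have $h/w=(m_{\chi,y}h)/(m_{\chi,y}w)$. By \eqref{eq:second}, $h/w$ is therefore $\Sigma_1$-measurable on $\Omega_1$ for every $h\in Y$. For $A\in\Sigma_1$ we have $1_Ag(w)\in Z$, and so $\int_A(f/w)\,d\nu=\int_A(Pf/w)\,d\nu$. These two facts give $Pf=w\,\E_\nu[f/w\mid\Sigma_1]$ on $\Omega_1$.

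Next let $y\in B_Y$, and let $u$ be bounded and supported in $\Omega_1$. The identity $\ip{g(y)}{uw-P(uw)}=0$ reads
\[\int\frac{g(y)}{g(w)}\big(u-\E_\nu[u\mid\Sigma_1]\big)\,d\nu=0 .\]
Hence $g(y)/g(w)\in L_1(\nu)$ equals its conditional expectation, which proves a).

\medskip\noindent{\it Step 5: The set $\Omega_2$.}
Fix $y\in{\cal D}$. Using a countable dense family of test functions, we see that for a.e.\ $\omega\in\Omega_2$ we have $m_{\chi,y}(\omega)=0$ for all $\chi$. Fix such an $\omega$ and put $\bm x=(y(\omega),y(\omega))^\top\neq\bm0$. The vectors $\bm p=\bm{Mx}$ and $\bm q=\bm{Me}_1$ are linear coordinates on the matrices. In these coordinates,
\[0=\frac{d^2}{d\epsilon^2}\Big|_{\epsilon=0}\iint\Psi_\omega(\bm p+\epsilon\bm q)\,\chi\,d\bm p\,d\bm q=\iint\Psi_\omega(\bm p)\,(\bm q^\top\nabla_{\bm p})^2\chi\,d\bm p\,d\bm q .\]
Thus the distribution $\sum_{i,j}q_iq_j\,\partial_i\partial_j\Psi_\omega(\bm p)$ vanishes on an open set whose projection to the $\bm p$-plane is the square $\|\bm p\|_\infty<|y(\omega)|$. The monomials $q_1^2,q_1q_2,q_2^2$ are independent on every open set, so $\Psi_\omega$ is affine on this square.

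Since $\Psi_\omega$ is symmetric and $\Psi_\omega(t,t)=t$, it equals $(p_1+p_2)/2$ there. So the continuous odd function $g_\omega$ satisfies Jensen's equation, and $g_\omega(t)=c(\omega)t$ for $|t|\le|y(\omega)|$. Here $c(\omega)=g_\omega'(0)>0$ does not depend on $y$. By density, $g(y)=cy$ on $\Omega_2$ for all $y\in B_Y$. As $1_{\Omega_2}g(y)\in Z$, b) follows. If no $\varphi_\omega$ is quadratic near $0$, this step also shows that $\Omega_2$ is null. \hfill$\blacksquare$

\subsection{Analysis Under the Sphere Constraint}\label{sec:ball}
In $L_p$, \eqref{eq:ball} follows from \eqref{eq:sphere} by scaling. In general we need two lemmas. The first is a version of the identification theorem of \cite{lyufu} for latent variables that are confined to a convex surface.

\begin{Lemma}[Rigidity on a Convex Surface]\label{lem:surface}
Let $k\ge4$ and ${\cal H}=\{\bm x\in\R^{k+1}:x_0+\dots+x_k=0\}$. Let ${\cal B}=-{\cal B}$ be a strictly convex body in ${\cal H}$ with $C^1$ boundary ${\cal S}$. Let $h_0,\dots,h_k$ be odd, continuous and monotone, with $\sum_ih_i(x_i)=0$ on ${\cal S}$. Then there is a constant $\lambda$ such that $h_i(x_i)=\lambda x_i$ for all $i$ and all $\bm x\in{\cal B}$.
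\end{Lemma}

\begin{Lemma}[Escaping Sequence]\label{lem:escape}
Let $P$ be contractive with $\dim Y=\infty$, and let $\Omega_{\rm lin}$ be the set of $\omega$ for which $g_\omega$ is linear on $\R$. Then $S_Y$ contains a weakly null sequence that tends to $0$ in measure on $\Omega\setminus\Omega_{\rm lin}$.
\end{Lemma}

The proofs are given in Appendices~\ref{app:surface} and \ref{app:escape}. For Lemma~\ref{lem:surface}, the normal derivative of $\sum_ih_i(x_i)$ is odd and so has a zero, and five coordinates suffice to propagate that zero. For Lemma~\ref{lem:escape}, Dvoretzky's theorem and spherical harmonics show that mass which fails to escape must lie where both $g_\omega$ and $g_\omega^{-1}$ are polynomials.

\begin{Theorem}[From the Sphere to the Ball]\label{thm:ball}
Every contractive projection with $4\le\dim Y\le\infty$ satisfies \eqref{eq:ball}.
\end{Theorem}
{\bf Proof}: We treat infinite and finite rank separately.

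\medskip\noindent
a) Let $\dim Y=\infty$, and take $(h_n)$ from Lemma~\ref{lem:escape}. Given $y\in B_Y$, choose $r_n\in[0,2]$ with $\|y+r_nh_n\|=1$. The functions $g(y+r_nh_n)$ lie in $Z$ and are bounded in $X^*$. Off $\Omega_{\rm lin}$ they converge to $g(y)$ in measure, hence weakly. On $\Omega_{\rm lin}$ the map $g$ is a bounded linear operator by \eqref{eq:norm}, so they converge weakly to $g(y)$ there as well. Since $Z$ is weakly closed, $g(y)\in Z$.

\medskip\noindent
b) Let $\dim Y=k<\infty$, so that $\dim Z=k$. Collect bases of $Y$ and $Z$ into maps $\bm a,\bm b:\Omega\to\R^k$. The set ${\cal B}=\{\bm s:\rho(\bm a^\top\bm s)\le1\}$ is a symmetric strictly convex body with $C^1$ boundary ${\cal S}$. By \eqref{eq:sphere},
\[ g_\omega(\bm a(\omega)^\top\bm s)=\bm b(\omega)^\top\bm\tau(\bm s),\qquad\bm s\in{\cal S}.\]
The coefficients $\bm\tau(\bm s)$ are obtained by pairing with $Y$, so they are continuous. By using a countable dense subset of ${\cal S}$, we may discard one null set and assume that the identity holds for every $\omega$ and every $\bm s\in{\cal S}$.

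Choose $\omega_1,\dots,\omega_k$ with the $\bm a(\omega_i)$ independent, and change the basis of $Y$ so that $\bm a(\omega_i)=\bm e_i$. Evaluating at the points of ${\cal S}$ on the coordinate axes shows that the $\bm b(\omega_i)$ are independent. So we may also arrange $\bm b(\omega_i)=\bm e_i$. Then $\tau_i(\bm s)=g_{\omega_i}(s_i)$, and
\begin{equation}\label{eq:finite}
g_\omega(\bm a(\omega)^\top\bm s)=\sum_{i=1}^kb_i(\omega)\,g_{\omega_i}(s_i),\qquad\bm s\in{\cal S}.
\end{equation}
It suffices to extend \eqref{eq:finite} to ${\cal B}$ for each fixed $\omega$.

Suppose that $a_i(\omega)=0$ for some $i$. Evaluating on the $i$th axis gives $b_i(\omega)=0$, so neither side depends on $s_i$. Every point of ${\cal B}$ can be moved to ${\cal S}$ by changing $s_i$, and the extension follows.

Otherwise put $x_i=a_i(\omega)s_i$ for $i\ge1$ and $x_0=-\sum_{i\ge1}x_i$. Put also $h_0=g_\omega$ and $h_i(t)=b_i(\omega)g_{\omega_i}(t/a_i(\omega))$. Then \eqref{eq:finite} reads $\sum_{i=0}^kh_i(x_i)=0$. By Lemma~\ref{lem:surface}, this sum equals $\lambda\sum_{i=0}^kx_i=0$ on all of ${\cal B}$. \hfill$\blacksquare$

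\section{Counterexample Design}
A contractive projection of rank one is a weighted conditional expectation with trivial $\Sigma_1$, by Lemma~\ref{lem:null}. We now show that the two remaining ranks are true exceptions. The construction uses Abel's addition theorem for a plane quartic, the mechanism behind Lie's surfaces of double translation \cite{pp}. We verify the required instance directly.

\begin{Theorem}[Sharpness]\label{thm:sharp}
There is an Orlicz function that satisfies Assumption~\ref{as:g}, is analytic and not quadratic near $0$, and has the following property. In the associated space on four points with counting measure, both
\[Y_3=\{\bm x:x_1+x_2+x_3+x_4=0\}\quad\text{and}\quad Y_2=\{\bm x\in Y_3:x_4=0\}\]
are ranges of contractive projections. Neither is the range of a weighted conditional expectation.
\end{Theorem}
{\bf Proof}: Let $Q(u)=u^4-u^2+9$. Let $\psi$ be the odd function with $\psi'(u)=Q(\min(|u|,2))^{-1/2}$, and let $g=\psi^{-1}$. This function is bi-Lipschitz, so Assumption~\ref{as:g} holds. It is analytic and not linear near $0$.

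Consider the 2-sphere $\Theta=\{\bm\theta\in\R^4:\sum_i\theta_i=0,\ \sum_i\theta_i^2=2\}$, and let $\sigma_j$ denote the elementary symmetric polynomials. On $\Theta$ we have $\sigma_2=-1$, $|\sigma_3|=|\sum_i\theta_i^3|/3\le1$ and $|\sigma_4|\le1/4$. The function
\[F_{\bm\theta}(R)=4(R-1)\big(9-R^2\sigma_4(\bm\theta)\big)-R^3\sigma_3(\bm\theta)^2\]
satisfies $F_{\bm\theta}(1)\le0<F_{\bm\theta}(2)$, and $F_{\bm\theta}'\ge32-4-12>0$ on $[1,2]$. So it has a unique root $R\in[1,2]$, which is a smooth even function of $\bm\theta$. Put
\[\bm u=\sqrt R\,\bm\theta,\qquad\alpha=\sqrt{9-\sigma_4(\bm u)},\qquad\beta=\frac{\sigma_3(\bm u)}{2\alpha},\qquad x_i=\psi(u_i).\]
The equation $F_{\bm\theta}(R)=0$ says that $\beta^2=R-1$. Comparing coefficients gives
\[p(v):=\prod_{i=1}^4(v-u_i)=Q(v)-(\alpha+\beta v)^2 .\]
Since $\alpha\ge\sqrt8$, $|\beta|\le1$ and $|u_i|\le2$, we have $\alpha+\beta u_i=\sqrt{Q(u_i)}$.

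On the dense subset of $\Theta$ where the $u_i$ are distinct, differentiating $Q(u_i)=(\alpha+\beta u_i)^2$ yields
\[dx_i=\frac{du_i}{\sqrt{Q(u_i)}}=\frac{2(d\alpha+u_i\,d\beta)}{p'(u_i)} .\]
Lagrange interpolation gives $\sum_iu_i^j/p'(u_i)=0$ for $j=0,1,2$. Hence $\sum_idx_i=0$ and $\sum_id\varphi(x_i)=\sum_iu_i\,dx_i=0$. So $\sum_ix_i$ and $\sum_i\varphi(x_i)$ are constant on $\Theta$. The first is odd in $\bm\theta$ and therefore zero. After multiplying $g$ by a positive constant, the second equals one.

Thus $\bm\theta\mapsto\bm x$ is a continuous injection of $\Theta$ into the 2-sphere $S_{Y_3}$. It is onto, because a 2-sphere does not embed in the plane. Since $\sum_iu_i=0$, we obtain $\sum_ig(x_i)=0$ for all $\bm x\in S_{Y_3}$. This says that $g(S_{Y_3})\subseteq Y_3$, and hence also $g(S_{Y_2})\subseteq Y_2$. By Lemma~\ref{lem:null}, the Euclidean orthogonal projections onto $Y_3$ and $Y_2$ are contractive.

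On a finite set, the range of a weighted conditional expectation has a basis of disjointly supported vectors. Neither $Y_3$ nor $Y_2$ has one, as each of their nonzero vectors has at least two nonzero entries. \hfill$\blacksquare$

\medskip
The same exceptions occur in the sequence space $\ell_\varphi$ and in the nonatomic space $L_\varphi[0,4]$. One first restricts to four coordinates, or averages over the four unit intervals.

\section{Examples}
{\bf Orlicz Spaces.}
Let $g$ be independent of $\omega$. Suppose that an identity $g(at)=bg(t)$ for all small $t$, with $a,b>0$, is possible only for $a=1$. This holds for $\varphi(t)=t^2+t^4$. Then the contractive projections of rank at least four are {\it ordinary} conditional expectations up to signs:
\[Pf=1_{\Omega_1}\,\varepsilon\,\E_\mu[\varepsilon f\mid\Sigma_1],\qquad\varepsilon={\rm sign}(w).\]
Indeed, take $\|w\|\le1$ as in the proof of Theorem~\ref{thm:main}. Then $g(\tau|w|)/g(|w|)$ is $\Sigma_1$-measurable for all rational $\tau\in(0,1)$. The map $a\mapsto(g(\tau a)/g(a))_\tau$ is continuous and injective on $(0,\infty)$, so it has a Borel inverse. Hence $|w|$ is $\Sigma_1$-measurable and cancels in Definition~\ref{def:wce}.

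\medskip\noindent
{\bf Variable Exponents.}
Let $\varphi_\omega(t)=|t|^{p(\omega)}$ with $1<\inf p\le\sup p<\infty$. Here $g(uw)/g(w)=|u|^{p-1}{\rm sign}(u)$, so the measurability condition in a) says that $p$ is $\Sigma_1$-measurable. A projection of rank at least four is therefore contractive exactly when it is the disjoint sum of two parts. One is a weighted conditional expectation whose $\sigma$-algebra makes $p$ measurable. The other is an orthogonal projection supported in $\{p=2\}$.

\medskip\noindent
{\bf The Orlicz Norm.}
The other customary norm on $X$ is dual to the Luxemburg norm generated by $g^{-1}$. Taking adjoints preserves rank and contractivity, and it maps weighted conditional expectations to weighted conditional expectations. The last assertion of Theorem~\ref{thm:main} thus holds for this norm too, and the threshold is again sharp.

\section{Conclusion}
We studied contractive projections on real Musielak--Orlicz spaces through the null-space equation of PNL identification. From rank four on, the equation extends from the unit sphere to the unit ball. Two derivatives then split the projection into a weighted conditional expectation and an orthogonal projection. An elliptic integral shows that ranks two and three must be excluded.

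Three matters remain open here. First, Assumption~\ref{as:g} excludes nonsmooth and nonreflexive spaces, such as those of exponential type. Second, we exhibit exceptions of ranks two and three but do not classify them. Third, the method needs a duality map that acts pointwise, so it does not apply to Lorentz spaces.

\begin{thebibliography}{99}\small
\bibitem{douglas} R. G. Douglas, ``Contractive projections on an $L_1$ space,'' {\it Pacific J. Math.}, vol. 15, 1965.
\bibitem{ando} T. And\^o, ``Contractive projections in $L_p$ spaces,'' {\it Pacific J. Math.}, vol. 17, 1966.
\bibitem{tzafriri} L. Tzafriri, ``Remarks on contractive projections in $L_p$-spaces,'' {\it Israel J. Math.}, vol. 7, 1969.
\bibitem{survey} B. Randrianantoanina, ``Norm-one projections in Banach spaces,'' {\it Taiwanese J. Math.}, vol. 5, 2001.
\bibitem{kaltonwood} N. J. Kalton and G. V. Wood, ``Orthonormal systems in Banach spaces and their applications,'' {\it Math. Proc. Cambridge Philos. Soc.}, vol. 79, 1976.
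\bibitem{bfl} Y. Benyamini, P. Flinn, and D. R. Lewis, ``A space without 1-unconditional basis which is 1-complemented in a space with a 1-unconditional basis,'' {\it Texas Functional Analysis Seminar}, 1983--1984.
\bibitem{r98} B. Randrianantoanina, ``One-complemented subspaces of real sequence spaces,'' {\it Results Math.}, vol. 33, 1998.
\bibitem{jkl} J. E. Jamison, A. Kami\'nska, and G. Lewicki, ``One-complemented subspaces of Musielak--Orlicz sequence spaces,'' {\it J. Approx. Theory}, vol. 130, 2004.
\bibitem{r04} B. Randrianantoanina, ``Contractive projections in Orlicz sequence spaces,'' {\it Abstr. Appl. Anal.}, 2004.
\bibitem{dhp} P. G. Dodds, C. B. Huijsmans, and B. de Pagter, ``Characterizations of conditional expectation-type operators,'' {\it Pacific J. Math.}, vol. 141, 1990.
\bibitem{r95} B. Randrianantoanina, ``Contractive projections in nonatomic function spaces,'' {\it Proc. Amer. Math. Soc.}, vol. 123, 1995.
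\bibitem{lyufu} Q. Lyu and X. Fu, ``Provable subspace identification under post-nonlinear mixtures,'' {\it NeurIPS}, 2022, arXiv:2210.07532.
\bibitem{musielak} J. Musielak, {\it Orlicz Spaces and Modular Spaces}. Springer, 1983.
\bibitem{calvert} B. Calvert, ``Convergence sets in reflexive Banach spaces,'' {\it Proc. Amer. Math. Soc.}, vol. 47, 1975.
\bibitem{dlk} K. de Leeuw and Y. Katznelson, ``Functions that operate on non-self-adjoint algebras,'' {\it J. Analyse Math.}, vol. 11, 1963.
\bibitem{pp} J. V. Pereira and L. Pirio, {\it An Invitation to Web Geometry}. Springer, 2015.
\bibitem{pestov} V. Pestov, {\it Dynamics of Infinite-Dimensional Groups: The Ramsey--Dvoretzky--Milman Phenomenon}. Amer. Math. Soc., 2006.
\bibitem{groemer} H. Groemer, {\it Geometric Applications of Fourier Series and Spherical Harmonics}. Cambridge Univ. Press, 1996.
\bibitem{kp} M. I. Kadec and A. Pe\l czy\'nski, ``Bases, lacunary sequences and complemented subspaces in the spaces $L_p$,'' {\it Studia Math.}, vol. 21, 1962.
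\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Lemma~\ref{lem:surface}}\label{app:surface}
The outer unit normal $\bm n$ is an odd homeomorphism from ${\cal S}$ onto the unit sphere of ${\cal H}$. The tangent space is $\{\bm v:\sum_iv_i=\sum_in_iv_i=0\}$. Hence, where $n_p\ne n_q$, the coordinates other than $x_p,x_q$ form a local $C^1$ chart of ${\cal S}$. We call it the chart {\it omitting} $p,q$.

Let ${\cal S}^\circ$ be the set of points at which at most one of the equalities $n_p=n_q$, $p<q$, holds. Its image under $\bm n$ is a sphere with finitely many subspaces of codimension two removed. So ${\cal S}^\circ$ is open, symmetric and connected. Let $I_i$ be the interior of the range of $x_i$ on ${\cal B}$. At an extremum of $x_i$, all $n_p$ with $p\ne i$ coincide. Therefore $x_i\in I_i$ on ${\cal S}^\circ$.

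Conversely, let $t\in I_i$, and maximize $\sum_{p\ne i}p\,x_p$ over ${\cal B}\cap\{x_i=t\}$. This section meets the interior of ${\cal B}$. So the maximizer lies on ${\cal S}$, and Lagrange's rule gives constants $\alpha,\beta$ with $p=\alpha+\beta n_p$ for all $p\ne i$. We conclude:
\begin{equation}\label{eq:attain}
\text{every $t\in I_i$ equals $x_i$ at a point of ${\cal S}^\circ$ where the $n_p$, $p\ne i$, are distinct.}
\end{equation}

\subsection{Gaining One Derivative}
We show that $h_0\in C^1(I_0)$; the other indices are treated in the same way. Given $t\in I_0$, start from a point as in \eqref{eq:attain} and use the chart omitting $3,4$. Monotone functions are differentiable a.e. We can thus move $x_1,x_2$ slightly, keeping $x_0=t$, to values $c_1,c_2$ at which $h_1,h_2$ are differentiable. Next vary $x_0$ alone in this chart. This gives points $\bm x(u)$ with $(x_0,x_1,x_2)=(u,c_1,c_2)$ for $u$ near $t$.

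At $\bm x(u)$ we still have $n_1\ne n_2$. Switch to the chart omitting $1,2$, and again vary $x_0$ alone. Along this curve $h_0(x_0)+h_1(x_1)+h_2(x_2)$ is constant, and $x_1,x_2$ are $C^1$ functions of $x_0$. So $h_0$ is differentiable at $u$, with
\[h_0'(u)=\frac{(n_0-n_2)\,h_1'(c_1)+(n_1-n_0)\,h_2'(c_2)}{n_1-n_2}\bigg|_{\bm x(u)} .\]
The right side is continuous in $u$, as required.

\subsection{Propagating a Zero}
On ${\cal S}^\circ$ the vector $(h_i'(x_i))_i$ is orthogonal to the tangent space. Hence
\begin{equation}\label{eq:lagrange}
h_i'(x_i)=\lambda(\bm x)+\eta(\bm x)\,n_i(\bm x),\qquad i=0,\dots,k .
\end{equation}
The function $\eta=\sum_ih_i'(x_i)n_i$ is continuous. It is odd, because each $h_i'$ is even. As ${\cal S}^\circ$ is connected and symmetric, $\eta$ has a zero.

Let $\eta(\bar{\bm x})=0$ and fix $i$. Since $k\ge4$, there are four further indices. At most one equality holds among the entries of $\bm n(\bar{\bm x})$, so we can name these indices $p,q,p',q'$ with $n_p\ne n_q$ and $n_{p'}\ne n_{q'}$. Vary $x_i$ alone in the chart omitting $p',q'$. Then $x_p$ and $x_q$ stay fixed, and \eqref{eq:lagrange} gives
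\[\eta\cdot(n_p-n_q)=h_p'(\bar x_p)-h_q'(\bar x_q)=0\]
along the curve. So $\eta=0$ on the curve near $\bar{\bm x}$, and $h_i'(x_i)=h_p'(\bar x_p)=\lambda(\bar{\bm x})$ for $x_i$ near $\bar x_i$.

This holds for every $i$, so $\eta=0$ and $\lambda$ is constant near $\bar{\bm x}$. The zero set of $\eta$ is thus nonempty, open and closed in ${\cal S}^\circ$. It follows that $\eta\equiv0$ and $\lambda$ is constant on ${\cal S}^\circ$. By \eqref{eq:attain}, $h_i'=\lambda$ on $I_i$. Continuity and $h_i(0)=0$ finish the proof. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:escape}}\label{app:escape}
We use two classical results.

\medskip\noindent
{\bf Dvoretzky--Milman} (see \cite[Ch.~1]{pestov}). {\it Let the unit sphere of an infinite-dimensional normed space $E_0$ be covered by finitely many sets. For all $k$ and $\epsilon>0$, there are $\bm h\in E_0^k$ and one set of the cover such that $\bm s^\top\bm h$ is within distance $\epsilon$ of that set for every $\bm s\in\mathbb S^{k-1}$.}

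Indeed, Dvoretzky's theorem reduces this to a Euclidean sphere of large dimension. There a small neighborhood of one of the sets has measure close to one, so it contains a rotated copy of a fixed finite net of $\mathbb S^{k-1}$.

\medskip\noindent
{\bf Funk--Hecke} (see \cite{groemer}). {\it If $u\in C[-1,1]$ and $H$ is a spherical harmonic of degree $m$, then $\int_{\mathbb S^{k-1}}u(\bm s^\top\bm\theta)H(\bm s)\,d\bm s=c_m(u)H(\bm\theta)$. Here $c_m(u)$ is a nonzero constant times the $m$th Gegenbauer coefficient of $u$.}

In particular, $u$ is a polynomial if $c_m(u)=0$ for all large $m$.

\subsection{A Small-Ball Inequality}
Choose a probability measure $\Prob$ on $\Omega$ whose density is strictly positive and lies in $X\cap X^*$. Then $\E|f|\le C\|f\|$ on both $X$ and $X^*$, and convergence in measure is convergence in probability.

We split into two cases, following Kadec and Pe\l czy\'nski \cite{kp}. If some sequence in $S_Y$ tends to $0$ in probability, it is weakly null and we are done. So assume that there is none. By Lemma~\ref{lem:null} and \eqref{eq:norm}, there is none in $S_Z$ either. Hence there is $\delta>0$ such that
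\begin{equation}\label{eq:small}
\Prob\big(|f|\ge\delta\,\E|f|\big)\ge\delta
\end{equation}
for all $f\in Y$ and all $f\in Z$.

Inequality \eqref{eq:small} passes from an $L_1$-bounded sequence $f_n$ to its limit in law $f$. Indeed, $\E|f|\le\liminf\E|f_n|$. For $t<\delta\,\E|f|$ we therefore have $\Prob(|f|\ge t)\ge\limsup\Prob(|f_n|\ge t)\ge\delta$.

From now on, $(E,E',\gamma)$ stands for either $(Y,Z,g)$ or $(Z,Y,g^{-1})$. By Lemma~\ref{lem:null} and \eqref{eq:norm}, each $e\in S_E$ has a scalar $\lambda(e)\in[1,2\kappa]$ such that
\begin{equation}\label{eq:transfer}
e':=\gamma(\lambda(e)e)\in E',\qquad\|e'\|\le2\kappa,\qquad\ip{e'}{e}\ge\frac1{2\kappa} .
\end{equation}
Let $A_\gamma$ be the set of $\omega$ for which $\gamma_\omega$ is not a polynomial.

\subsection{Escaping From the Nonpolynomial Region}
{\bf Claim.} {\it Every infinite-dimensional subspace $E_0\subseteq E$ contains unit vectors $e$ for which $\E[\min(1,|e|)1_{A_\gamma}]$ is arbitrarily small.}

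\medskip
Regard $\omega\mapsto\gamma_\omega$ as a random element of the Polish space $C(\R)$. The joint laws of $(\gamma,e)$, $e\in S_{E_0}$, form a tight family. So the pairs $({\rm law}(\gamma,e),\lambda(e))$ lie in a compact metric space. Cover this space by finitely many sets of diameter at most $1/n$, and pull the cover back to $S_{E_0}$.

Fix $k\ge3$, apply the Dvoretzky--Milman theorem, and pass to a subsequence. We obtain $\bm h_n\in E_0^k$, a scalar $\lambda\ge1$, a law ${\cal L}$, and vectors $e_{n,\bm s}\in S_{E_0}$ such that
\[\|e_{n,\bm s}-\bm s^\top\bm h_n\|\to0,\qquad\lambda(e_{n,\bm s})\to\lambda,\qquad{\rm law}(\gamma,e_{n,\bm s})\to{\cal L},\qquad\forall\bm s\in\mathbb S^{k-1}.\]
By tightness, we may also assume that $(\gamma,\lambda\bm h_n)$ converges in law to some $(\Gamma,\bm\xi)$ in $C(\R)\times\R^k$. The law of $(\Gamma,\bm s^\top\bm\xi)$ does not depend on $\bm s\in\mathbb S^{k-1}$. Taking Fourier transforms in $\bm\xi$ shows that the law of $(\Gamma,\bm\xi)$ is invariant under rotations of $\bm\xi$. So we may write $\bm\xi=R\bm\theta$, where $R\ge0$ and $\bm\theta$ is uniform on $\mathbb S^{k-1}$ and independent of $(\Gamma,R)$.

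By \eqref{eq:transfer}, a finite sum $\sum_j\alpha_je'_{n,\bm s_j}$ lies in $E'$ and is bounded as $n\to\infty$. It converges in law to $\sum_j\alpha_j\Gamma(\bm s_j^\top\bm\xi)$, because evaluation is continuous on $C(\R)\times\R$. Hence \eqref{eq:small} holds on the $L_1$-closed span $W$ of the variables $\Gamma(\bm s^\top\bm\xi)$.

Take the harmonic $H_m(\bm s)={\rm Re}\,(s_1+\sqrt{-1}\,s_2)^m$. By the Hahn--Banach, Fubini and Funk--Hecke theorems, $W$ contains
\[\int_{\mathbb S^{k-1}}\Gamma(R\,\bm s^\top\bm\theta)H_m(\bm s)\,d\bm s=C_mH_m(\bm\theta),\qquad C_m:=c_m\big(\Gamma(R\,\cdot)\big).\]
If $C_m$ is not almost surely zero, independence gives
\[\frac{|C_mH_m(\bm\theta)|}{\E|C_mH_m(\bm\theta)|}=\frac{|C_m|}{\E|C_m|}\cdot\frac{|H_m(\bm\theta)|}{\E|H_m(\bm\theta)|}.\]
The first factor has mean one. For the second, note that $\E|H_m|=\frac2\pi\E(\theta_1^2+\theta_2^2)^{m/2}$, whose $m$th root tends to $1$. On the other hand, $\theta_1^2+\theta_2^2<1$ almost surely, since $k\ge3$. So the second factor tends to $0$ almost surely. Along any infinite sequence of such $m$, the product would tend to $0$ in probability, contradicting \eqref{eq:small}.

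Thus $C_m=0$ almost surely for all large $m$, and $\Gamma$ is almost surely a polynomial on $[-R,R]$. In other words, $R\le r(\Gamma)$, where
\[r(u)=\sup\{t\ge0:u\text{ is a polynomial on }[-t,t]\}\]
is a Borel function on $C(\R)$. Note that $A_\gamma=\{r(\gamma)<\infty\}$.

The law of $\gamma$ does not depend on $n$, and bounded Borel functions of $\gamma$ can be approximated in $L_1$ by bounded continuous ones. We may therefore pass to the limit with the factor $1_{A_\gamma}$. For fixed $\bm s$, Jensen's inequality and $\E|\bm s^\top\bm\theta|\le k^{-1/2}$ give
\[\limsup_n\E\big[\min(1,|e_{n,\bm s}|)1_{A_\gamma}\big]\le\E\big[\min(1,R|\bm s^\top\bm\theta|)1_{\{r(\Gamma)<\infty\}}\big]\le\E\Big[\min\Big(1,\frac{r(\gamma)}{\sqrt k}\Big)1_{A_\gamma}\Big].\]
The right side tends to $0$ as $k\to\infty$, which proves the claim.

\subsection{Combining the Two Sides}
Call $A\in\Sigma$ {\it avoidable} for $E$ if some weakly null sequence $(e_n)$ in $S_E$ tends to $0$ in probability on $A$. The empty set is avoidable for $Y$, because $Y$ is reflexive and infinite-dimensional. There are two rules.

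\medskip\noindent
{\it 1) If $A$ is avoidable for $E$, then so is $A\cup A_\gamma$.}
The functions $|e_n|1_A$ are bounded and tend to $0$ in measure. So they are weakly null, and $\E[|e_n|1_A]\to0$. By the Bessaga--Pe\l czy\'nski selection principle, we may assume that $(e_n)$ is a basic sequence with $\E[|e_n|1_A]\le2^{-n}$. The claim gives unit vectors $f_n\in{\rm span}\{e_j:j\ge n\}$ that tend to $0$ in probability on $A_\gamma$. Their coefficients are uniformly bounded, so $\E[|f_n|1_A]\to0$. Any weak cluster point of $(f_n)$ lies in the closed span of the $e_j$ and has all coefficients zero. Hence $(f_n)$ is weakly null.

\medskip\noindent
{\it 2) If $A$ is avoidable for $E$, then it is avoidable for $E'$.}
The vectors $e_n'$ of \eqref{eq:transfer} are bounded and tend to $0$ in probability on $A$. Along a subsequence they converge weakly to some $f\in E'$, and $f=0$ on $A$. As $(e_n)$ is weakly null, $\liminf\ip{e_n'-f}{e_n}\ge1/(2\kappa)$. So the norms $\|e_n'-f\|$ are eventually bounded below, and normalizing $e_n'-f$ gives the required sequence.

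\medskip
By rule 1), $A_g$ is avoidable for $Y$, and by rule 2) it is avoidable for $Z$. Applying both rules again shows that $A_g\cup A_{g^{-1}}$ is avoidable for $Z$, and then for $Y$. A polynomial with a polynomial inverse has degree one, and $g_\omega$ is odd. Therefore $A_g\cup A_{g^{-1}}=\Omega\setminus\Omega_{\rm lin}$, and the lemma follows. \hfill$\blacksquare$

\end{document}
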